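\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Moderate deviations for additive statistics of Ewens--Pitman partitions: an exact criterion and precise tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_{l,n}$ count the types seen $l$ times in a sample of size $n$ from a two-parameter Poisson--Dirichlet population, with $0<\alpha<1$ and $\theta>-\alpha$ fixed. We study $\sum_l f(l)M_{l,n}$ for weights $f$ that, under the Sibuya distribution, are either integrable with nonzero mean or square integrable with mean zero. We give a necessary and sufficient condition on $f$ for the moderate deviation principle of Favaro, Feng and Gao to hold on every moderate scale, with $\alpha$ replaced by $\alpha/2$ in the mean-zero case. When the condition for the upper tail holds strictly, we find that tail up to a factor $1+o(1)$. Both results are also proved for the new types in an additional sample, given a fixed initial sample. If $\theta+\alpha<1$, there are weights for which the posterior principle holds and the unconditional one fails at the critical scale $(\ln n)^{1-\alpha}$.

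\medskip
\noindent{\it Key words and phrases:} additive statistic; exchangeable random partition; moderate deviation; precise deviation; Sibuya distribution; two-parameter Poisson--Dirichlet distribution
\end{abstract}

\section{Introduction}

Suppose that the individuals of a population fall into infinitely many types, and let $X_1,\ldots,X_n$ be the types in a sample of size $n$. Write $M_{l,n}$ for the number of types seen exactly $l$ times and $K_n=\sum_lM_{l,n}$ for the number of types seen. Both are instances of the additive statistic
\[
T_n(f)=\sum_{l=1}^n f(l)M_{l,n},\qquad f:\mathbb N\to\mathbb R .
\]
For fixed type proportions these are occupancy statistics of an infinite urn scheme (\cite{Kar}, \cite{GHP}). For random proportions, their law serves as a Bayesian prior. One then also asks about the types that first appear in $m$ further draws, given the initial sample (\cite{LPW}, \cite{FLP}).

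Throughout, $0<\alpha<1$ and $\theta>-\alpha$ are fixed, and the proportions follow the distribution $PD(\alpha,\theta)$ of \cite{PY}. They are the ranked values of $U_1,(1-U_1)U_2,\ldots$, where the $U_k$ are independent and $Beta(1-\alpha,\theta+k\alpha)$ distributed. With $(a)_k=a(a+1)\cdots(a+k-1)$, the Sibuya distribution is
\[
p_l=\frac{\alpha(1-\alpha)_{l-1}}{l!}\asymp l^{-1-\alpha},\qquad \sum_{l\ge1}p_lz^l=1-(1-z)^\alpha .
\]
Almost surely $K_n/n^\alpha$ has a positive random limit and $M_{l,n}/K_n\to p_l$ (\cite{Pit}). Fluctuations of weighted sums are studied in \cite{GW}, and those of $M_{l,n}/K_n-p_l$ in \cite{BF}. Large deviation principles for $K_n$, $M_{l,n}$ and their posterior versions are due to \cite{FH}, \cite{FF14} and \cite{FF15}.

Favaro, Feng and Gao \cite{FFG} proved moderate deviation principles (MDPs) for $K_n/(n^\alpha\beta_n)$, $M_{l,n}/(n^\alpha\beta_n)$ and their posterior versions when $(\ln n)^{1-\alpha}\ll\beta_n\ll n^{1-\alpha}$. They suggested that the posterior and unconditional principles might differ at or below the critical scale $(\ln n)^{1-\alpha}$. Zhou \cite{Zho} removed the logarithmic restriction for these statistics and found no such difference. Peng and Zhou \cite{PZ} then obtained precise large and moderate deviations for $K_n$.

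The present paper determines which additive statistics obey such a principle. We treat integrable weights with $\sum f(l)p_l\neq0$, and square integrable weights with $\sum f(l)p_l=0$. For the second class, which includes $M_{l,n}-p_lK_n$, the normalization $n^\alpha\beta_n$ is too large, and the correct principle has $\alpha/2$ in place of $\alpha$. Theorem~\ref{main} gives, for both classes, an explicit necessary and sufficient condition for the MDP to hold on all moderate scales. No regularity of $f$ is assumed. Theorem~\ref{sharp} gives the precise upper tail when the condition for that tail holds strictly, as it does for every bounded weight. For $f\equiv1$ this is the leading term of the moderate deviation theorem of \cite{PZ}. Theorem~\ref{post} gives the posterior versions for a fixed initial sample. The unconditional criterion depends on $\theta$ when $\theta+\alpha<1$, while the posterior one never does. As a result, the discrepancy suggested in \cite{FFG} does occur for some unbounded weights.

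Several ideas come from earlier work. Locating the dominant singularity of a contour integral is the method of \cite{Zho}. The function $\chi$ in Theorem~\ref{sharp} is the free energy of a homogeneous pinning model \cite{Gia}; see \cite{Tsi} for a related treatment of renewal--reward processes with finite mean. The halving of the exponent for centered sums is familiar for recurrent Markov chains (\cite{Che}, \cite{CG}), and a criterion in terms of one summand appears for independent sums in \cite{Led}. We pass from transforms to tails by the tilting of \cite{BR} and the smoothing argument of \cite[Chapter 10]{Bre}.

Section 2 deals with $T_n(f)$ and Section 3 with its posterior counterpart. Large deviation terminology follows \cite{DZ}.

\section{Moderate deviations for $T_n(f)$}

Call $f$ a \emph{weight of order $1$} if $\sum|f(l)|p_l<\infty$, and a \emph{weight of order $2$} if $\sum f(l)^2p_l<\infty$ and $\sum f(l)p_l=0$. For a weight of order $d$ put
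\[
\gamma=\frac\alpha d,\qquad \tau(f)=\frac1d\sum_{l\ge1}f(l)^dp_l .
\]
If $\tau(f)\ne0$, a constant multiple of $f$ has $\tau=1$. A \emph{scale} is a positive sequence with $\beta_n\to\infty$ and $\beta_n/n^{1-\gamma}\to0$. Let
\[
I_\gamma(y)=\sup_{u\ge0}\{u^\gamma y-u\}=(1-\gamma)\gamma^{\gamma/(1-\gamma)}(y^+)^{1/(1-\gamma)},
\]
and define the rate functions
\[
J_1(y)=\begin{cases}I_\alpha(y),&y\ge0,\\ \infty,&y<0,\end{cases}
\qquad J_2(y)=I_{\alpha/2}(|y|).
\]
For $0<\vartheta\le1$, let $\rho_\vartheta(f)\in[0,\infty]$ be the supremum of all $r\ge0$ such that
\begin{equation}\label{rho}
\sup_{n\ge1}\ \frac1n\sum_{n/2<l\le n}\Big(\frac{n-l+1}{n}\Big)^{\vartheta-1}\exp\Big\{rI_\gamma\Big(\frac{f(l)}{l^\gamma}\Big)\Big\}<\infty .
\end{equation}
In particular, $\rho_\vartheta(f)=\infty$ whenever $f(l)\le Cl^\gamma$ for all $l$.

\begin{thm}\label{main}
Let $f$ be a weight of order $d\in\{1,2\}$ with $\tau(f)=1$, and let $\vartheta=\min(1,\theta+\alpha)$. The following are equivalent.
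\begin{itemize}
\item[(i)] For every scale, $T_n(f)/(n^\gamma\beta_n)$ satisfies a large deviation principle on $\mathbb R$ with speed $\beta_n^{1/(1-\gamma)}$ and rate function $J_d$.
\item[(ii)] $\rho_\vartheta(f)\ge1$; in addition, $\rho_\vartheta(-f)=\infty$ if $d=1$, and $\rho_\vartheta(-f)\ge1$ if $d=2$.
\end{itemize}
\end{thm}

We write $\PP_\theta$ and $\E_\theta$ to display the parameter, and abbreviate $T_n=T_n(f)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or on the small parameter $x$ below.

We recall three facts from \cite[Chapter 3]{Pit}. First, if $\sum lm_l=n$ and $\sum m_l=k$, then
\[
\PP_\theta(M_{l,n}=m_l\text{ for all }l)=\frac{n!\,(\theta/\alpha+1)_{k-1}}{\alpha(\theta+1)_{n-1}}\prod_l\frac{p_l^{m_l}}{m_l!}.
\]
Hence, for $\theta>0$,
\begin{equation}\label{gf}
\E_\theta\prod_lt_l^{M_{l,n}}=\frac{n!}{(\theta)_n}[z^n]\Big(1-\sum_lp_lt_lz^l\Big)^{-\theta/\alpha}.
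\end{equation}
Second, put $c_\theta=\Gamma(\theta+1)/(\Gamma(\theta/\alpha+1)\alpha^{\theta/\alpha+1})$. The same formula shows that on partitions of $n$ individuals
\begin{equation}\label{lr}
\frac{d\PP_\theta}{d\PP_{\theta'}}\asymp\frac{c_\theta}{c_{\theta'}}\Big(\frac{\alpha K_n}{n^\alpha}\Big)^{(\theta-\theta')/\alpha},
\end{equation}
and that the ratio of the two sides tends to $1$ as $K_n\to\infty$. Third, let $N_n$ be the frequency of the type of $X_1$. For $1\le l\le n$,
\begin{equation}\label{first}
\PP_\theta(N_n=l)=\binom{n-1}{l-1}\frac{(1-\alpha)_{l-1}(\theta+\alpha)_{n-l}}{(\theta+1)_{n-1}}\asymp n^{-\theta}l^{-\alpha}(n-l+1)^{\theta+\alpha-1}.
\end{equation}
Given $N_n=l$, the other $n-l$ individuals are partitioned as under $\PP_{\theta+\alpha}$. We call this the deletion property.

In the next three lemmas $\vartheta\in(0,1]$ is fixed, $\theta$ is any number with $\theta+\alpha\ge\vartheta$, and $f$ is a weight of order $d$. Write $\tau=\tau(f)$, $\rho=\rho_\vartheta(f)$ and
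\[
G_l=f(l)^+/l^\gamma,\qquad A_l=I_\gamma(G_l),\qquad \Delta_k=\{l:2^{k-1}<l\le2^k\}.
\]
By \eqref{rho},
\begin{equation}\label{dyadic}
\sup_{k\ge0}\sum_{l\in\Delta_k}l^{-1}e^{rA_l}<\infty\qquad(0\le r<\rho).
\end{equation}
The variational formula for $I_\gamma$ gives
\begin{equation}\label{young}
ux^\gamma f(l)-vxl\le(uv^{-\gamma})^{1/(1-\gamma)}A_l\qquad(u,v,x>0).
\end{equation}
Fix $\delta\in\mathbb R$. On the open set
\[
\Omega=\{(\lambda,\zeta)\in\mathbb C^2:\ \re\zeta>0,\ 0<\re\lambda<\rho^{1-\gamma}(\re\zeta)^\gamma\}
\]
define, for $x>0$,
\[
W_x(\lambda,\zeta)=\sum_lp_l\exp\{\lambda x^\gamma f(l)+\delta x^\alpha-\zeta xl\},\qquad D_x=x^{-\alpha}(1-W_x).
\]

\begin{lem}\label{symbol}
The function $D_x$ is holomorphic on $\Omega$. For each compact $\mathcal K\subset\Omega$:
\begin{itemize}
\item[(a)] $D_x(\lambda,\zeta)\to D(\lambda,\zeta):=\zeta^\alpha-\tau\lambda^d-\delta$ uniformly on $\mathcal K$ as $x\to0$;
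\item[(b)] $\re D_x(\lambda,\zeta+it)\ge c|t|^\alpha-C$ for small $x$, $|t|\le\pi/x$, and $(\lambda,\zeta)\in\mathcal K$ with $\zeta$ real.
\end{itemize}
\end{lem}

\begin{proof}
Put $h_l=x^\gamma f(l)$. By \eqref{young} there are $r<\rho$ and $\epsilon>0$ such that $|e^{\lambda h_l-\zeta xl}|\le e^{rA_l-\epsilon xl}$ on $\mathcal K$, for all $x$ and $l$. By \eqref{dyadic}, $\sum p_le^{rA_l}<\infty$, so $D_x$ is holomorphic.

(a) The factor $e^{\delta x^\alpha}$ accounts for the term $-\delta$, so take $\delta=0$. Since $\sum p_le^{-\zeta xl}=1-(1-e^{-\zeta x})^\alpha$, we must show that
\begin{equation}\label{aim}
x^{-\alpha}\sum_lp_l(e^{\lambda h_l}-1)e^{-\zeta xl}\to\tau\lambda^d .
\end{equation}
Let $R(z)=e^z-1$ if $d=1$, and $R(z)=e^z-1-z$ if $d=2$. Then $|R(z)|\le|z|^d\max(1,|e^z|)$. Consider
\[
x^{-\alpha}\sum_l p_lR(\lambda h_l)e^{-\zeta xl}.
\]
The terms with $h_l\le1$ are dominated by $Cp_l|f(l)|^d$, so their sum tends to $\tau\lambda^d$ uniformly on $\mathcal K$. For $h_l>1$ use $h_l^d\le h_l^{2d}=(xl)^{2\alpha}G_l^{2d}$. These terms contribute at most
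\[
C\sum_{k\ge0}(2^kx)^\alpha e^{-\epsilon2^{k-1}x}\,\eta_k,\qquad \eta_k=\sum_{l\in\Delta_k}l^{-1}G_l^{2d}e^{rA_l}.
\]
Fix $r'\in(r,\rho)$. For each $a>0$ there is $C_a$ such that
\[
G^{2d}e^{rI_\gamma(G)}\le C_aG^d+ae^{r'I_\gamma(G)}\qquad(G\ge0).
\]
Now $\sum G_l^d/l\le C\sum|f(l)|^dp_l<\infty$, so \eqref{dyadic} gives $\eta_k\to0$. The coefficients of the $\eta_k$ have bounded sum, and each tends to $0$ with $x$. Thus the terms with $h_l>1$ contribute $o(1)$.

For $d=2$ there remains the linear term. As $f$ is centered, it equals
\[
\lambda x^{-\alpha/2}\sum_lp_lf(l)(e^{-\zeta xl}-1).
\]
For fixed $k$, the indices $l\le k$ contribute $O(x^{1-\alpha/2})$. Since $\sum p_l\min(1,xl)^2\le Cx^\alpha$, the Cauchy--Schwarz inequality bounds the rest by $C(\sum_{l>k}p_lf(l)^2)^{1/2}$. This proves \eqref{aim}.

(b) Let $s=\im\lambda$, and let $w_l$ be the $l$th term of $W_x(\re\lambda,\zeta)$. Then
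\[
x^\alpha\re D_x(\lambda,\zeta+it)=1-\sum_lw_l+\sum_lw_l\big(1-\cos(sh_l-txl)\big),
\]
and $1-\sum w_l\ge-Cx^\alpha$ by (a). On $B=\{l\le1/x:|h_l|\le1\}$ we have $w_l\ge cp_l$. Moreover $\sum_{l\notin B}p_l\le Cx^\alpha$ by Markov's inequality, and $\sum_{l\in B}p_lh_l^2\le\sum p_l|h_l|^d\le Cx^\alpha$. The inequality
\[
1-\cos(txl)\le2\big(1-\cos(sh_l-txl)\big)+s^2h_l^2
\]
therefore yields
\[
x^\alpha\re D_x(\lambda,\zeta+it)\ge c\sum_lp_l(1-\cos(txl))-Cx^\alpha .
\]
The last sum is $\re(1-e^{itx})^\alpha\ge\cos(\pi\alpha/2)|1-e^{itx}|^\alpha\ge c|tx|^\alpha$.
\end{proof}

From now on put $b=nx$ and
\[
\Phi_n(\lambda)=\E_\theta\exp\{\lambda x^\gamma T_n+\delta x^\alpha K_n\}.
\]
Suppose that $\theta>0$, $\zeta$ is real, $(\lambda,\zeta)\in\Omega$ and $W_x(\re\lambda,\zeta)<1$. Cauchy's formula on the circle $z=e^{-x(\zeta+it)}$ turns \eqref{gf} into
\begin{equation}\label{cauchy}
\Phi_n(\lambda)=\frac{n!\,x^{1-\theta}}{2\pi(\theta)_n}\int_{-\pi/x}^{\pi/x}e^{b(\zeta+it)}D_x(\lambda,\zeta+it)^{-\theta/\alpha}\,dt .
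\end{equation}
Here $\re D_x>0$ and the power is the principal one. Note that $n!\,x^{1-\theta}/(\theta)_n\sim\Gamma(\theta)b^{1-\theta}$ as $n\to\infty$.

The next bound has no factor polynomial in $n$. This is what gives access to arbitrarily slow scales.

\begin{lem}\label{upper}
Let $\zeta>0$ satisfy $(1,\zeta)\in\Omega$ and $\zeta^\alpha>\tau+\delta$. There are $C,x_0>0$ such that $\Phi_n(1)\le Ce^{\zeta nx}$ for all $n\ge0$ and $0<x\le x_0$.
\end{lem}

\begin{proof}
Suppose first that $\theta>1$ and $b\ge1$. For small $x$, Lemma~\ref{symbol}(a) gives $\re D_x(1,\zeta+it)\ge D_x(1,\zeta)\ge c$. Together with part (b), this gives
\begin{equation}\label{Dlow}
|D_x(1,\zeta+it)|\ge c(1+|t|)^\alpha,\qquad |t|\le\pi/x .
\end{equation}
Thus \eqref{cauchy} yields $\Phi_n(1)\le Cb^{1-\theta}e^{\zeta b}\le Ce^{\zeta b}$.

Next let $\theta>1$ and $b<1$. Apply the case just proved with $x=1/n$, with $|\delta|$ for $\delta$, and with a large $\zeta$. It shows that $Y_n=n^{-\gamma}T_n+|\delta|n^{-\alpha}K_n$ satisfies $\sup_{n\ge1}\E_\theta e^{Y_n}<\infty$. Since $x^\gamma T_n+\delta x^\alpha K_n\le b^\gamma Y_n$, Jensen's inequality gives $\Phi_n(1)\le C$.

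It now suffices to deduce the bound for $\theta$ from the bound for $\theta+\alpha$. Write $\Psi_\theta(n)=e^{-\zeta nx}\Phi_n(1)$ and $r=\zeta^{-\gamma/(1-\gamma)}<\rho$. By the deletion property and \eqref{young},
\begin{align*}
\Psi_\theta(n)&=\sum_{l=1}^n\PP_\theta(N_n=l)\,e^{x^\gamma f(l)+\delta x^\alpha-\zeta xl}\,\Psi_{\theta+\alpha}(n-l)\\
&\le C\sum_{l=1}^n\PP_\theta(N_n=l)\,e^{rA_l}.
\end{align*}
By \eqref{first} and \eqref{rho}, the sum over $l>n/2$ is bounded in $n$. For $l\le n/2$ we have $\PP_\theta(N_n=l)\le C(l/n)^{1-\alpha}l^{-1}$. By \eqref{dyadic}, these terms sum to at most $C\sum_{2^k\le n}(2^k/n)^{1-\alpha}\le C$.
\end{proof}

Taking $f=0$ in Lemma~\ref{upper} gives, for small $x$,
\begin{equation}\label{Kbound}
\E_\theta e^{\delta x^\alpha K_n}\le Ce^{\zeta nx}\qquad(\delta>0,\ \zeta>\delta^{1/\alpha}).
\end{equation}
In particular, every moment of $K_n/n^\alpha$ is bounded in $n$.

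For the last lemma assume that $\tau=1$, $\delta\ge0$ and $(1,\zeta_0)\in\Omega$, where $\zeta_0=(1+\delta)^{1/\alpha}$. The zero of $D(1,\cdot)$ at $\zeta_0$ is simple. By Lemma~\ref{symbol}(a) and Rouch\'e's theorem, there are discs $U$ and $U'$ centered at $1$ and $\zeta_0$ with the following properties. For small $x$ and $\lambda\in U$, the function $D_x(\lambda,\cdot)$ has exactly one zero $\zeta_x(\lambda)$ in $U'$. This zero is holomorphic in $\lambda$ and real for real $\lambda$. It converges uniformly, together with its derivatives, to $(\lambda^d+\delta)^{1/\alpha}$. Finally,
\[
D_x(\lambda,\zeta)=(\zeta-\zeta_x(\lambda))H_x(\lambda,\zeta),
\]
where $H_x$ converges uniformly on $U\times U'$ to a function $H$ bounded away from $0$, with $H(1,\zeta_0)=\alpha\zeta_0^{\alpha-1}$. Put $V=\lim_{x\to0}\zeta_x''(1)>0$.

\begin{lem}\label{local}
In this setting let $\theta\ge2$ and $\nu=\theta/\alpha$, and let $x\to0$ with $b\to\infty$.
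\begin{itemize}
\item[(a)] For fixed real $s$ and $\lambda=1+is/\sqrt b$, we have $\Phi_n(\lambda)\sim c_\theta(\zeta_0b)^{\nu-\theta}e^{b\zeta_x(\lambda)}$.
\item[(b)] For each $A>0$, eventually $|\Phi_n(1+is)|\le C\Phi_n(1)/(1+bs^2)$ for all $|s|\le A$.
\end{itemize}
\end{lem}

\begin{proof}
Use \eqref{cauchy} with $\zeta=\zeta_*:=\zeta_x(1)+1/b$. This is allowed because $W_x(1,\cdot)$ is strictly decreasing on the reals. By Taylor's formula, for a small fixed $\epsilon>0$,
\begin{equation}\label{gap}
\re\big(\zeta_*-\zeta_x(1+is)\big)\ge b^{-1}+cs^2\qquad(|s|\le\epsilon).
\end{equation}

The function $D(1+is,\zeta_0+it)$ vanishes only at $s=t=0$. Indeed, the formula
\[
\zeta^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-\zeta u})u^{-1-\alpha}\,du
\]
gives $\re(\zeta_0+it)^\alpha>\zeta_0^\alpha$ for $t\ne0$. Also $\re(1+is)^d\le1$, and $(1+is)^d\ne1$ for $s\neq0$. Lemma~\ref{symbol} therefore gives $|D_x(1+is,\zeta_*+it)|\ge c(1+|t|)^\alpha$ whenever $|s|\le A$, $|t|\le\pi/x$ and $\max(|s|,|t|)\ge\epsilon$. Such points contribute $O(e^{b\zeta_x(1)})$ to the integral in \eqref{cauchy}. By \eqref{gap}, the remaining points contribute at most $Ce^{b\zeta_x(1)}(b^{-1}+s^2)^{1-\nu}$. Since $\nu\ge2$,
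\begin{equation}\label{dom}
|\Phi_n(1+is)|\le Cb^{\nu-\theta}e^{b\zeta_x(1)}/(1+bs^2)\qquad(|s|\le A).
\end{equation}

Now take $\lambda=1+is/\sqrt b$ and put $\omega=b(\zeta_*+it-\zeta_x(\lambda))$. The real part of $\omega$ does not depend on $t$ and tends to $1+Vs^2/2$. As $t$ ranges over $[-\epsilon,\epsilon]$, the imaginary part ranges over intervals exhausting $\mathbb R$. The integral over $|t|\le\epsilon$, divided by $2\pi$, is
\[
b^{\nu-1}e^{b\zeta_x(\lambda)}\,\frac1{2\pi}\int e^\omega(\omega H_x)^{-\nu}\,d\im\omega
\ \sim\ \frac{b^{\nu-1}e^{b\zeta_x(\lambda)}}{\Gamma(\nu)(\alpha\zeta_0^{\alpha-1})^{\nu}},
\]
by dominated convergence and Laplace inversion. The rest of the integral is negligible, because $|e^{b\zeta_x(\lambda)}|\asymp e^{b\zeta_x(1)}$. As $c_\theta=\Gamma(\theta)/(\Gamma(\nu)\alpha^\nu)$, this proves (a). Part (b) follows from \eqref{dom} and the case $s=0$ of (a).
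\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(ii) implies (i).} We first show that
\begin{equation}\label{limit}
b^{-1}\ln\E_\theta e^{x^\gamma T_n}\to1\qquad\text{whenever }x\to0,\ b=nx\to\infty .
\end{equation}
Since $\rho_\vartheta(f)\ge1$, we have $(1,\zeta)\in\Omega$ for every $\zeta>1$. Lemma~\ref{upper} with $\delta=0$ gives the upper bound.

For the lower bound let $\delta>0$ and $\theta'=\theta+3$. Then $\zeta_0>1$, so Lemma~\ref{local}(a) applies under $\PP_{\theta'}$. For $b\ge1$, \eqref{lr} gives
\[
d\PP_{\theta'}/d\PP_\theta\le C(x^\alpha K_n)^{3/\alpha}\le Ce^{\delta x^\alpha K_n}.
\]
Thus, for conjugate exponents $q,q'>1$ and large $n$,
\[
e^b\le\E_{\theta'}e^{x^\gamma T_n+\delta x^\alpha K_n}\le C\big(\E_\theta e^{qx^\gamma T_n}\big)^{1/q}\big(\E_\theta e^{2q'\delta x^\alpha K_n}\big)^{1/q'}.
\]
Using \eqref{Kbound} and letting $\delta\to0$, we get $\liminf b^{-1}\ln\E_\theta e^{qx^\gamma T_n}\ge q$. Replace $x$ by $q^{-1/\gamma}x$ and let $q\downarrow1$ to obtain \eqref{limit}.

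If $d=2$, then \eqref{limit} also holds for $-f$. If $d=1$, Lemma~\ref{upper} applies to $-f$ with $\delta=0$ and every $\zeta>0$, so $\limsup b^{-1}\ln\E_\theta e^{-x^\alpha T_n}\le0$. By Jensen's inequality,
\[
\E_\theta e^{-x^\alpha T_n}\ge\big(\E_\theta e^{\epsilon x^\alpha T_n}\big)^{-1/\epsilon}.
\]
Hence, by \eqref{limit}, the lower limit is at least $-\epsilon^{1/\alpha-1}$ for every $\epsilon>0$. The limit is therefore $0$.

Given a scale, put $v_n=\beta_n^{1/(1-\gamma)}$, and for $u\ne0$ take $x=|u|^{1/\gamma}v_n/n$. We have shown that
\[
\lim_{n\to\infty}\frac1{v_n}\ln\E_\theta\exp\Big\{uv_n\frac{T_n}{n^\gamma\beta_n}\Big\}=\begin{cases}(u^+)^{1/\alpha},&d=1,\\ |u|^{2/\alpha},&d=2.\end{cases}
\]
The limit is finite and differentiable on $\mathbb R$, and its Legendre transform is $J_d$. The G\"artner--Ellis theorem gives (i).

\emph{(i) implies (ii).} By (i), $T_n/(n^\gamma\beta_n)\to0$ in probability for every scale. Scales can grow arbitrarily slowly, so $T_n/n^\gamma$ is tight under $\PP_\theta$. By \eqref{lr} and \eqref{Kbound}, $d\PP_{\theta+\alpha}/d\PP_\theta$ is bounded in $L^2(\PP_\theta)$. Tightness therefore also holds under $\PP_{\theta+\alpha}$. Choose $B$ with $\PP_{\theta+\alpha}(|T_k|\le Bk^\gamma)\ge1/2$ for all $k\ge0$. The deletion property gives
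\begin{equation}\label{one}
\PP_\theta\big(T_n\ge(y-B)n^\gamma\big)\ge\tfrac12\,\PP_\theta\big(f(N_n)\ge yn^\gamma\big).
\end{equation}
By (i), for every scale,
\begin{equation}\label{single}
\limsup_{n\to\infty}\frac{\ln\PP_\theta(f(N_n)\ge\beta_nn^\gamma)}{I_\gamma(\beta_n)}\le-1 .
\end{equation}
Every value of $N_n$ has probability at least $cn^{-C}$. So the choice $\beta_n=\ln n$ shows that $\max_{l\le n}f(l)<n^\gamma\ln n$ for large $n$.

We claim that for each $r\in(0,1)$ there is $y_0$ such that
\[
\PP_\theta(f(N_n)\ge yn^\gamma)\le e^{-rI_\gamma(y)}\qquad(n\ge1,\ y\ge y_0).
\]
Otherwise the inequality fails along pairs $(n_k,y_k)$ with $y_k\to\infty$. The probabilities concerned are positive, so $n_k\to\infty$ and eventually $y_k<\ln n_k$. Pass to a subsequence with $n_k$ strictly increasing. Put $\beta_{n_k}=y_k$, and $\beta_n=\ln n$ for the other $n$. This scale contradicts \eqref{single}. Integrating the claimed bound gives
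\begin{equation}\label{orlicz}
\sup_n\E_\theta\exp\{rI_\gamma(f(N_n)/n^\gamma)\}<\infty\qquad(0\le r<1).
\end{equation}

Fix $\epsilon\in(0,1/2)$. For large $n$, the integers in $(n/2,n]$ are covered by a bounded number of intervals $((1-\epsilon)k,k]$, with integers $k\in(n/2,n]$. Put $k'=k$ if $\theta+\alpha\le1$, and $k'=\lceil(1+\epsilon)k\rceil$ otherwise. For $l$ in such an interval, \eqref{first} and the homogeneity of $I_\gamma$ give
\begin{gather*}
\frac1n\Big(\frac{n-l+1}n\Big)^{\vartheta-1}\le C_\epsilon\,\PP_\theta(N_{k'}=l),\\
I_\gamma\Big(\frac{f(l)}{l^\gamma}\Big)\le\Big(\frac{1+2\epsilon}{1-\epsilon}\Big)^{\gamma/(1-\gamma)}I_\gamma\Big(\frac{f(l)}{(k')^\gamma}\Big).
\end{gather*}
Since $\epsilon$ is arbitrary, \eqref{orlicz} implies \eqref{rho} for all $r<1$. That is, $\rho_\vartheta(f)\ge1$.

The same argument applies to $-f$. When $d=1$, the right side of \eqref{single} for $-f$ is $-\infty$, so \eqref{orlicz} holds for every $r$ and $\rho_\vartheta(-f)=\infty$.
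\end{proof}

The weights $1$ and $\mathbf 1_{\{l\}}/p_l$ give the principles for $K_n$ and $M_{l,n}$, with rate functions $J_1(y)$ and $J_1(y/p_l)$. These are the Legendre transforms of the limits computed in \cite{FFG}, although the arXiv version of that paper prints a different constant for $M_{l,n}$ and the value $\infty$ at $y=0$. A multiple of $\mathbf 1_{\{l\}}-p_l$ shows that $(M_{l,n}-p_lK_n)/(n^{\alpha/2}\beta_n)$ satisfies the MDP with speed $\beta_n^{2/(2-\alpha)}$ and rate function
\[
I_{\alpha/2}\Big(|y|\sqrt{2/(p_l(1-p_l))}\Big).
\]
For $f\ge0$ the integrability assumption is itself necessary. If $\sum f(l)p_l=\infty$, applying the theorem to truncations of $f$ gives $\ln\PP_\theta(T_n\ge yn^\alpha\beta_n)=o(\beta_n^{1/(1-\alpha)})$ for every $y$.

The criterion also gives the critical scale a meaning. For $a>0$ let
\begin{equation}\label{example}
f_a(l)=a_0\mathbf 1_{\{1\}}(l)+a\,l^\alpha(\ln l)^{1-\alpha}\,\mathbf 1\{l=2^k\text{ for some }k\ge k_0\},
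\end{equation}
with $k_0$ large and $a_0\ge0$ chosen so that $\sum f_a(l)p_l=1$. The second term gives $I_\alpha(f_a(l)/l^\alpha)=I_\alpha(a)\ln l$ at $l=2^k$, so $\rho_\vartheta(f_a)=\vartheta/I_\alpha(a)$. Hence the MDP holds on all scales exactly when $I_\alpha(a)\le\min(1,\theta+\alpha)$.

Suppose that $\theta+\alpha<I_\alpha(a)\le1$. The MDP holds under $\PP_1$, and the ratio \eqref{lr} lies between two powers of $n$. So it holds under $\PP_\theta$ on every scale with $\beta_n\gg(\ln n)^{1-\alpha}$. It fails for $\beta_n=(\ln n)^{1-\alpha}$, because along $n=2^k$
\[
\PP_\theta\big(T_n(f_a)\ge an^\alpha\beta_n\big)\ge\PP_\theta(N_n=n)\asymp n^{-\theta-\alpha}.
\]
For these weights the logarithmic restriction of \cite{FFG} cannot be dropped.

We next turn from logarithmic to precise asymptotics.

\begin{thm}\label{sharp}
Let $f$ be a weight of order $d\in\{1,2\}$ with $\tau(f)=1$ and $\rho_\vartheta(f)>1$, where $\vartheta=\min(1,\theta+\alpha)$. There is $h_0>0$ such that, for $0<h<h_0$, the equation
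\[
\sum_{l\ge1}p_le^{hf(l)-\chi l}=1
\]
has a unique positive root $\chi(h)$, and $\chi$ is smooth and strictly convex. Put $\chi^*(y)=\sup_{0<h<h_0}\{hy-\chi(h)\}$. Then, for every scale,
\[
\PP_\theta\big(T_n(f)\ge n^\gamma\beta_n\big)\sim\frac{\gamma\,c_\theta}{\sqrt{2\pi(1-\gamma)}}\,(\gamma\beta_n)^{\frac{\theta/\alpha-\theta-1/2}{1-\gamma}}\exp\Big\{-n\chi^*\Big(\frac{\beta_n}{n^{1-\gamma}}\Big)\Big\}.
\]
\end{thm}

\begin{proof}
Take $\delta=0$, so that $\zeta_0=1$ and $(1,\zeta_0)\in\Omega$. The series is strictly decreasing in $\chi$ where it is finite. Hence $\chi(\lambda x^\gamma)=x\zeta_x(\lambda)$ for real $\lambda\in U$ and small $x$. With $h=x^\gamma\to0$ this gives
\[
\chi(h)\sim x,\qquad h\chi'(h)\sim x/\gamma,\qquad h^2\chi''(h)\sim Vx,\qquad V=(1-\gamma)/\gamma^2 .
\]
The assertions about $\chi$ follow.

Let $y=n^\gamma\beta_n$. For large $n$ there is a unique $h=x^\gamma<h_0$ with $n\chi'(h)=y$, and $x\to0$. Since $b^\gamma\beta_n=hy=b\zeta_x'(1)\sim b/\gamma$,
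\[
b\sim(\gamma\beta_n)^{1/(1-\gamma)}\to\infty .
\]
Also $n\chi^*(y/n)=hy-b\zeta_x(1)$. It therefore suffices to prove that
\begin{equation}\label{goal}
\PP_\theta(T_n\ge y)\sim\frac{c_\theta\,b^{\theta/\alpha-\theta}}{\sqrt{2\pi bV}}\,e^{b\zeta_x(1)-hy}.
\end{equation}

Suppose first that $\theta\ge2$. Let $Q$ have density $e^{hT_n}/\Phi_n(1)$ with respect to $\PP_\theta$, and put $Z=h(T_n-y)$. Then
\begin{equation}\label{tilt}
\PP_\theta(T_n\ge y)=\Phi_n(1)e^{-hy}\,\E_Q[e^{-Z};Z\ge0].
\end{equation}
The characteristic function of $Z$ under $Q$ is
\[
\varphi_n(s)=e^{-isb\zeta_x'(1)}\Phi_n(1+is)/\Phi_n(1).
\]
By Lemma~\ref{local}, $\varphi_n(s/\sqrt b)\to e^{-Vs^2/2}$, and $|\varphi_n(s)|\le C/(1+bs^2)$ on each bounded interval. Let
\[
\psi(z)=\frac{\sin^2z}{z^2}+\frac{\cos^2z}{(z-\pi/2)^2}\ \ge\ \frac c{1+z^2}.
\]
Its transform $\hat\psi(s)=\int\psi(z)e^{-isz}dz$ is continuous and has compact support. For every real $t$, Fourier inversion and dominated convergence give
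\[
\sqrt{2\pi bV}\,\E_Q[\psi(Z)e^{itZ}]=\sqrt{\frac V{2\pi}}\int\hat\psi\Big(\frac s{\sqrt b}-t\Big)\varphi_n\Big(\frac s{\sqrt b}\Big)\,ds\to\hat\psi(-t).
\]
By L\'evy's continuity theorem, the finite measures $\sqrt{2\pi bV}\,\psi(z)\,Q(Z\in dz)$ converge weakly to $\psi(z)\,dz$. The function $e^{-z}\mathbf 1\{z\ge0\}/\psi(z)$ is bounded and is continuous except at $0$. Hence $\sqrt{2\pi bV}\,\E_Q[e^{-Z};Z\ge0]\to1$. Now \eqref{goal} follows from \eqref{tilt} and Lemma~\ref{local}(a).

For general $\theta$, we know \eqref{goal} for $\theta'=\theta+3$. Fix a small $\epsilon>0$ and let
\[
E_n=\{|x^\alpha K_n/b-1/\alpha|\le\epsilon\}.
\]
Since $\rho_\vartheta(f)>1$, Lemma~\ref{upper} applies for small $\delta\neq0$ of either sign, with $\zeta=(1+\delta)^{1/\alpha}+\delta^2$. Apply Markov's inequality to $e^{hT_n+\delta x^\alpha K_n}$, once for each sign. Under both $\PP_\theta$ and $\PP_{\theta'}$, the probability of $\{T_n\ge y\}\setminus E_n$ is then at most
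\[
C\exp\big\{-hy+b\big(1-|\delta|\epsilon+O(\delta^2)\big)\big\}.
\]
As $\zeta_x(1)\to1$, for small $|\delta|$ this is negligible against the right side of \eqref{goal}, for either parameter. On $E_n$, \eqref{lr} gives
\[
\frac{d\PP_\theta}{d\PP_{\theta'}}=\frac{c_\theta}{c_{\theta'}}\,b^{(1-\alpha)(\theta-\theta')/\alpha}\big(1+O(\epsilon)+o(1)\big).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{goal} for $\theta$.
\end{proof}

For $f\equiv1$ we have $\chi(h)=-\ln(1-(1-e^{-h})^{1/\alpha})$. The formula then agrees with the leading term of \cite[Theorem 1.2]{PZ}, where an error term is also stated. In general, the factor in front of the exponential depends on a normalized weight only through its order.

\section{Moderate deviations for $\tilde T_m^{(n)}(f)$}

Fix $n\ge1$ and an initial sample $X_1,\ldots,X_n$ with $K_n=j$. Let $\tilde M_{l,m}^{(n)}$ be the number of types that are absent from it and occur exactly $l$ times among $X_{n+1},\ldots,X_{n+m}$. Put
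\[
\tilde K_m^{(n)}=\sum_l\tilde M_{l,m}^{(n)},\qquad \tilde T_m^{(n)}(f)=\sum_lf(l)\tilde M_{l,m}^{(n)} .
\]
We drop the superscript and write $\tilde\PP_\theta$, $\tilde\E_\theta$ for the conditional law given the initial sample. In this section
\[
\nu=j+\frac\theta\alpha,\qquad \kappa=n-\alpha j,\qquad \Theta=\theta+n=\alpha\nu+\kappa,\qquad \tilde c_\theta=\frac{\Gamma(\Theta)}{\Gamma(\nu)\alpha^\nu}.
\]
All four numbers are positive, and $\Theta+\alpha>1$. The following representation is a known consequence of the prediction rule; compare \cite{LPW} and \cite{FLP}.

\begin{lem}\label{rep}
\begin{itemize}
\item[(a)] We have
\[
\tilde\E_\theta\prod_lt_l^{\tilde M_{l,m}}=\frac{m!}{(\Theta)_m}[z^m]\,(1-z)^{-\kappa}\Big(1-\sum_lp_lt_lz^l\Big)^{-\nu}.
\]
\item[(b)] The relation \eqref{lr}, and the asymptotic statement after it, hold for the laws of $(\tilde M_{l,m})_{l}$ with $m$, $\tilde K_m+1$ and $\tilde c$ in place of $n$, $K_n$ and $c$.
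\item[(c)] With probability $(\alpha\nu/\Theta)\,\PP_\Theta(N_m=l)$, the type of $X_{n+1}$ is new and occurs $l$ times in the additional sample. Given this event, the counts of the other new types have the law of $(\tilde M_{k,m-l})_k$ under $\tilde\PP_{\theta+\alpha}$.
\end{itemize}
\end{lem}

\begin{proof}
Merge the $j$ old types into one class. Consider an allocation of the $m$ additional individuals with new types of sizes $l_1,\ldots,l_k$, whose sum is $s$. By the prediction rule it has probability
\begin{equation}\label{alloc}
\frac{(\kappa)_{m-s}\,\alpha^k(\nu)_k}{(\Theta)_m}\prod_{i=1}^k(1-\alpha)_{l_i-1}.
\end{equation}
There are $m!/((m-s)!\prod_l(l!)^{m_l}m_l!)$ allocations with counts $(m_l)$, and summing gives (a). The expression \eqref{alloc} depends on $\theta$ only through $(\nu)_k/(\Theta)_m$, which gives (b).

For (c), fix the $l$ individuals sharing the new type of $X_{n+1}$, which can be done in $\binom{m-1}{l-1}$ ways. Then \eqref{alloc} is the product of
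\[
\frac{\alpha\nu}{\Theta}\cdot\frac{(1-\alpha)_{l-1}(\Theta+\alpha)_{m-l}}{(\Theta+1)_{m-1}}
\]
and the expression \eqref{alloc} for the other $m-l$ individuals, with parameters $\nu+1$, $\kappa$ and $\Theta+\alpha$. Compare with \eqref{first}.
\end{proof}

\begin{thm}\label{post}
Fix the initial sample, and let $f$ be a weight of order $d\in\{1,2\}$ with $\tau(f)=1$.
\begin{itemize}
\item[(a)] Under $\tilde\PP_\theta$, the variables $\tilde T_m(f)/(m^\gamma\beta_m)$ satisfy a large deviation principle with speed $\beta_m^{1/(1-\gamma)}$ and rate function $J_d$ for every scale if and only if condition (ii) of Theorem~\ref{main} holds with $\vartheta=1$.
\item[(b)] If $\rho_1(f)>1$, then for every scale, with $\chi^*$ as in Theorem~\ref{sharp},
\[
\tilde\PP_\theta\big(\tilde T_m(f)\ge m^\gamma\beta_m\big)\sim\frac{\gamma\,\tilde c_\theta}{\sqrt{2\pi(1-\gamma)}}\,(\gamma\beta_m)^{\frac{\nu-\Theta-1/2}{1-\gamma}}\exp\Big\{-m\chi^*\Big(\frac{\beta_m}{m^{1-\gamma}}\Big)\Big\}.
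\]
\end{itemize}
\end{thm}

\begin{proof}
Define $\Omega$ with $\vartheta=1$, and put $b=mx$ and
\[
\tilde\Phi_m(\lambda)=\tilde\E_\theta\exp\{\lambda x^\gamma\tilde T_m+\delta x^\alpha\tilde K_m\}.
\]
Lemma~\ref{symbol} and the construction of $\zeta_x$ and $\chi$ do not involve $\theta$. We prove the counterparts of the other two lemmas.

Let $f$ be any weight of order $d$, and let $\zeta$ be as in Lemma~\ref{upper}. Put
\[
w(z)=\sum_lp_le^{x^\gamma f(l)+\delta x^\alpha}z^l,\qquad F(z)=(1-z)^{-\kappa}(1-w(z))^{-\nu}.
\]
For $z=e^{-x(\zeta+it)}$ with $|t|\le\pi/x$ and $x$ small, we have
\begin{gather*}
|1-z|\ge cx(1+|t|),\qquad |1-w(z)|\ge cx^\alpha(1+|t|)^\alpha,\\
|zw'(z)|\le x^{\alpha-1}\partial_\zeta D_x(1,\zeta)\le Cx^{\alpha-1}.
\end{gather*}
The second bound is \eqref{Dlow}. The third follows from Lemma~\ref{symbol}(a) and Cauchy's estimate. Consequently
\[
|zF'(z)|\le Cx^{-\Theta-1}(1+|t|)^{-\Theta-\alpha},
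\]
which is integrable in $t$ because $\Theta+\alpha>1$. Apply Cauchy's formula to $m[z^m]F(z)=[z^m]zF'(z)$. By Lemma~\ref{rep}(a),
\begin{equation}\label{postupper}
\tilde\Phi_m(1)\le Cb^{-\Theta}e^{\zeta b}\le Ce^{\zeta b}\qquad(b\ge1).
\end{equation}
This is Lemma~\ref{upper} for $b\ge1$, the only range used in the proofs of Theorems~\ref{main} and~\ref{sharp}.

Next let $\theta\ge2$, in the setting of Lemma~\ref{local}. By Lemma~\ref{rep}(a), formula \eqref{cauchy} becomes
\[
\tilde\Phi_m(\lambda)=\frac{m!\,x^{1-\Theta}}{2\pi(\Theta)_m}\int_{-\pi/x}^{\pi/x}e^{b(\zeta+it)}\Big(\frac{1-e^{-x(\zeta+it)}}x\Big)^{-\kappa}D_x(\lambda,\zeta+it)^{-\nu}\,dt .
\]
On the line $\zeta=\zeta_*$ the new factor is bounded, and it tends to $\zeta_0^{-\kappa}$ when $t\to0$. Also $\nu\ge2$ and $\alpha\nu>1$. The estimates in the proof of Lemma~\ref{local} are therefore unchanged. They give part (b) of that lemma for $\tilde\Phi_m$, and part (a) in the form
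\begin{equation}\label{postlocal}
\tilde\Phi_m(\lambda)\sim\tilde c_\theta(\zeta_0b)^{\nu-\Theta}e^{b\zeta_x(\lambda)}.
\end{equation}

The sufficiency in Theorem~\ref{main} and the whole of Theorem~\ref{sharp} were deduced from Lemmas~\ref{upper} and~\ref{local} and from \eqref{lr} alone. The same deductions from \eqref{postupper}, \eqref{postlocal} and Lemma~\ref{rep}(b) give the sufficiency in (a) and the formula in (b).

For necessity, Lemma~\ref{rep}(b) and \eqref{postupper} transfer the tightness of $\tilde T_m/m^\gamma$ from $\tilde\PP_\theta$ to $\tilde\PP_{\theta+\alpha}$, as before. Lemma~\ref{rep}(c) then replaces \eqref{one} by
\[
\tilde\PP_\theta\big(\tilde T_m\ge(y-B)m^\gamma\big)\ge\frac{\alpha\nu}{2\Theta}\,\PP_\Theta\big(f(N_m)\ge ym^\gamma\big),
\]
and similarly for $-f$. So \eqref{single} holds with $\Theta$ in place of $\theta$. The rest of that proof gives condition (ii) with $\vartheta=\min(1,\Theta+\alpha)=1$.
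\end{proof}

For bounded $f$, also counting the old types in the additional sample changes $\tilde T_m(f)$ by at most $j\sup|f|$. Such a shift changes the exponent in Theorem~\ref{post}(b) by $o(1)$, because $(\chi^*)'(0+)=0$. Both parts of the theorem therefore cover the posterior statistics $K_m^{(n)}$ and $M_{l,m}^{(n)}$ of \cite{FFG}.

The unconditional and posterior criteria coincide when $\theta+\alpha\ge1$. When $\theta+\alpha<1$, take $f_a$ from \eqref{example} with $\theta+\alpha<I_\alpha(a)\le1$. The posterior MDP then holds on every scale and for every initial sample, while the unconditional MDP fails at the scale $(\ln m)^{1-\alpha}$. We have not determined the precise tail in the boundary case $\rho_\vartheta(f)=1$. Weights of neither order, such as $f(l)=l^\eta$ with $\eta\ge\alpha$, are also not covered.

\end{document}
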